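# The optimal number of quadratic eigenvalue problems in regularized total least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RTLSQEP method of Sima, Van Huffel and Golub solves the Regularized Total Least Squares problem through a sequence of quadratic eigenvalue problems (QEPs). This paper determines the worst-case accuracy that $k$ such QEPs can deliver. The regularization matrix is square, with singular values of order $j^s$. The exact coefficient matrix satisfies a link condition and smooths at least to order $s$, the noise is bounded in norm, and the constraint is active. Let $J$ be the numerical rank at the noise level. Started from the regularized least squares solution, RTLSQEP reduces the relative error in the objective to $(C/(kJ^{2s}))^k$, with $C$ independent of the dimensions. Conversely, take any such overdetermined problem with at least $C(J+k)$ unknowns and an exact solution within half the constraint radius. For every deterministic method that sees the noisy data only through $k$ QEPs, with shifts of its own choice, some noise forces a relative error of at least $(c/(kJ^{2s}))^k$.

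*AMS subject classification:* 65F22, 65F15, 65Y20.

*Key words:* Total Least Squares, quadratic eigenvalue problem, mesh independence, lower bound.

## 1 Introduction

When both $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ are noisy and the system $Ax\approx b$ is ill-conditioned, a meaningful solution can be sought from the Regularized Total Least Squares (RTLS) problem [7]

$$
f_*=\min_x f(x)\quad\text{subject to }\|Lx\|=\delta,\qquad f(x)=\frac{\|Ax-b\|^2}{1+\|x\|^2}. \tag{1.1}
$$

Here $L$ is usually a discrete derivative. All norms in this paper are 2-norms.

Sima, Van Huffel and Golub [15] proposed the iteration RTLSQEP, in which each step solves one quadratic eigenvalue problem (QEP). The QEP depends on the previous iterate only through a scalar shift. In their experiments about four QEPs sufficed, for $n=50$ as well as for $n=5000$. This raises two questions: what governs the number of QEPs when the mesh is refined, and could a better rule for the shifts reduce it?

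RTLSQEP is an instance of Dinkelbach's method [4], whose superlinear convergence was analyzed by Schaible [14]. Lampe and Voss [9] proved that RTLSQEP converges globally. Beck, Ben-Tal and Teboulle [1] reached accuracy $\varepsilon$ in $O(n^3\ln\varepsilon^{-1})$ operations by a one-parameter search. The closest earlier result is that of Beck and Teboulle [2], who showed that the number of steps of the iteration grows as $O(\sqrt{\ln\varepsilon^{-1}})$. These results do not use the ill-posedness of the problem, and they give no lower bound on the number of QEPs.

Both questions are answered here for the problems of Section 2.2. In these, $L$ has singular values of order $j^s$, the exact matrix is linked to $L$ and smooths at least to order $s$, and about $J$ of its singular values exceed the noise level. Started from the regularized least squares (RLS) solution, RTLSQEP achieves after $k$ QEPs

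$$
f(x^k)-f_*\le \Big(\frac{C}{kJ^{2s}}\Big)^k f_*. \tag{1.2}
$$

The main result is that no deterministic method which learns about the data only through QEPs can improve (1.2), except in the constant. This holds for each exact problem with $m>n\ge C(J+k)$ whose solution satisfies $\|Lx_0\|\le\delta/2$. Only the noise is chosen adversarially. On sufficiently fine meshes, the optimal number of QEPs for relative accuracy $\varepsilon$ is therefore

$$
(1+o(1))\,\frac{\ln\varepsilon^{-1}}{2s\ln J+\ln\ln\varepsilon^{-1}}+O(1),\qquad \varepsilon\to0, \tag{1.3}
$$

and RTLSQEP attains it. In particular, the constant in an $O(\sqrt{\ln\varepsilon^{-1}})$ estimate cannot be uniform over meshes and noise realizations.

Section 2 fixes the problems and the methods under study. Section 3 proves (1.2) and determines the cost of a poor initial vector. Section 4 proves the lower bound.

## 2 Problem formulations

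Throughout, $L$ is square and nonsingular. After scaling $L$ and making an orthogonal change of variables, one may take $\delta=1$ and $L=\operatorname{diag}(\ell_j)$ with $0<\ell_1\le\dots\le\ell_n$. Write $\kappa_j=\ell_j^{-2}$, $K=\operatorname{diag}(\kappa_j)$ and $g(x)=1+\|x\|^2$.

### 2.1 Quadratically constrained subproblems

The subproblem with shift $\theta\in\mathbb R$ is

$$
\min_x\ \|Ax-b\|^2-\theta g(x)\quad\text{subject to }\|Lx\|=1. \tag{2.1}
$$

A feasible $x$ is a global minimizer if and only if, for some $\lambda$,

$$
(A^TA-\theta I+\lambda L^TL)x=A^Tb,\qquad A^TA-\theta I+\lambda L^TL\succeq0; \tag{2.2}
$$

see [5], [6]. The multiplier $\lambda$ is the rightmost eigenvalue of the QEP $((W+\lambda I)^2-\bar b\bar b^T)u=0$, where $W=L^{-T}(A^TA-\theta I)L^{-1}$ and $\bar b=L^{-T}A^Tb$ ([6], [8]). Solving (2.1) is counted as one QEP.

In this notation RTLSQEP reads as follows [15, §3.3]. Given $\theta_1$, let $x^i$ solve (2.1) with shift $\theta_i$, and put $\theta_{i+1}=f(x^i)$. An initial vector $x^0$ gives $\theta_1=f(x^0)$. The *RLS start* is $\theta_1=0$, for which $x^1$ is the RLS solution.

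### 2.2 Discrete ill-posed problems

Fix $s>0$ and $\Gamma\ge1$. Let $(d_j)_{j\ge1}$ be positive, with $d_1=1$ and $j^sd_j$ nonincreasing. Put $D=\operatorname{diag}(d_1,\dots,d_n)$. An *exact problem* consists of $L$, $A_0$, $x_0$ and $b_0=A_0x_0$, where $\|Lx_0\|\le1$ and

$$
\Gamma^{-1}j^s\le\ell_j\le\Gamma j^s,\qquad \Gamma^{-1}\|Dv\|\le\|A_0v\|\le\Gamma\|Dv\|\quad(v\in\mathbb R^n). \tag{2.3}
$$

The square first-difference matrix, multiplied by $n$, satisfies the first condition with $s=1$. The second is the link condition of regularization in Hilbert scales [11]; conditions of this type are used for RTLS error bounds in [10]. The choice $d_j=j^{-a}$, $a\ge s$, describes mildly ill-posed problems. Exponential decay is also allowed.

Let $0<\eta\le1$. The data $(A,b)$ are *admissible* if

$$
\|(A\ \ b)-(A_0\ \ b_0)\|\le\eta
$$

and the constraint is active, in the sense that $f_*$ is also the minimum of $f$ over $\|Lx\|\le1$. Activity is assumed in [15] as well. For admissible data, $f_*\le f(x_0)\le\eta^2$.

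Define

$$
J(\nu)=\min\{j\ge1:d_j\le\nu\},\qquad J=J(\eta).
$$

The number $J$ plays the role of the numerical rank. Let $R$ be the least integer with $R^{2s}\ge8\Gamma^4$. The assumptions give

$$
J(\nu/Q)\le\lceil Q^{1/s}\rceil J(\nu)\quad(Q\ge1),\qquad \kappa_j\le\kappa_i/8\quad(j\ge Ri). \tag{2.4}
$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $s$ and $\Gamma$. They may change from line to line.

### 2.3 Methods based on QEPs

A *QEP method* is a deterministic procedure that knows the exact problem and $\eta$, but not the noise. It chooses real shifts $\theta_1,\dots,\theta_k$, each as an arbitrary function of the earlier answers. The answer to a shift consists of a solution $x$ of (2.1), its multiplier, and the vector $(A\ \ b)^T(Ax-b)$, which determines $f(x)$. The method finally returns any vector $\tilde x$ with $\|L\tilde x\|=1$.

This covers RTLSQEP with the RLS start. It also covers bisection, secant and rational interpolation rules for the shift, and rules that solve (1.1) on the affine hull of all previous iterates.

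## 3 Mesh-independent convergence of RTLSQEP

### 3.1 Convergence of the method

Let the data be admissible and let $x_*$ solve (1.1). Write $g_*=g(x_*)$, $g_i=g(x^i)$ and $e_i=\theta_i-f_*$. Thus $e_{i+1}=f(x^i)-f_*\ge0$.

The first lemma holds for Dinkelbach's method in general. Its first inequality is Schaible's [14], and the second is a variant of Radzik's argument [13].

LEMMA 3.1. *For any $\theta_1$, $i\ge1$ and $k\ge2$,*

$$
g_ie_{i+1}\le e_i(g_i-g_*),\qquad e_{k+1}\le e_2\Big(\frac{|g_2-g_*|}{k-1}\Big)^{k-1}. \tag{3.1}
$$

PROOF. The objective of (2.1) is $g(x)(f(x)-\theta)$. Comparing $x^i$ with $x_*$ gives the first inequality.

For the second, assume $e_{k+1}>0$. The first inequality then gives $e_2>\dots>e_{k+1}$ and $g_{k+1}\ge g_*$. Comparing $x^i$ with $x^{i+1}$ yields

$$
g_i(e_{i+1}-e_i)\le g_{i+1}(e_{i+2}-e_i)\le e_{i+1}(g_{i+1}-g_*)-g_{i+1}e_i.
$$

Equivalently, $g_*e_{i+1}\le(e_i-e_{i+1})(g_i-g_{i+1})$. Hence $0<e_{i+1}/e_i\le g_i-g_{i+1}$ for $2\le i\le k$. These differences sum to at most $g_2-g_*$, and the arithmetic–geometric mean inequality finishes the proof. □

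The ill-posedness enters through the next estimate.

LEMMA 3.2. *If $x$ solves (2.1) and $\nu^2=|\theta-f_*|+\eta^2$, then $|g(x)-g_*|\le CJ(\nu)^{-2s}$.*

PROOF. Put $v=x-x_*$ and $T=\|v\|^2+2\|L^{-1}v\|$. Since $\|Lx_*\|=1$, one has $|g(x)-g_*|\le T$.

By activity, $x_*$ minimizes $\|Ax-b\|^2-f_*g(x)$ over $\|Lx\|\le1$, with value zero and a multiplier $\lambda\ge0$. Expanding the Lagrangian about $x_*$ gives

$$
g(x)(f(x)-f_*)=\|Av\|^2-f_*\|v\|^2+\lambda\|Lv\|^2\ge\frac{\|Dv\|^2}{2\Gamma^2}-2\eta^2\|v\|^2.
$$

The left side is at most $(\theta-f_*)(g(x)-g_*)$, by the optimality of $x$. Therefore $\|Dv\|^2\le4\Gamma^2\nu^2T$.

Let $i=J(4\Gamma\nu)$ and $Y=\|Dv\|/(4\Gamma\nu)$, so that $Y^2\le T/4$. For $j<i$ one has $d_j>4\Gamma\nu$ and $j^sd_j\ge4\Gamma\nu\,(i/2)^s$. Splitting $v$ at the index $i$ and using $\|Lv\|\le2$ gives

$$
\|v\|^2\le Y^2+4\Gamma^2i^{-2s},\qquad \|L^{-1}v\|\le\Gamma(2/i)^sY+2\Gamma^2i^{-2s}.
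$$

Thus $T\le2Y^2+Ci^{-2s}\le T/2+Ci^{-2s}$. Finally, $J(\nu)\le Ci$ by (2.4). □

THEOREM 3.3. *For all admissible data and all $k\ge1$, RTLSQEP with the RLS start satisfies*

$$
f(x^k)-f_*\le\Big(\frac{C}{kJ^{2s}}\Big)^kf_*.
$$

PROOF. Here $|e_1|=f_*\le\eta^2$. The two lemmas and (2.4) give $e_2\le CJ^{-2s}f_*$, which is the case $k=1$. In particular $e_2\le C\eta^2$, so Lemma 3.2 and (2.4) give $|g_2-g_*|\le CJ^{-2s}$. Insert both bounds in (3.1), and use $k^k/(k-1)^{k-1}\le 3k$. □

### 3.2 Initial vector

With the RLS start, a bounded number of QEPs brings the error below $\eta^2$. Other starts can be slower. In the next theorem the constants may also depend on $a$.

THEOREM 3.4. *Let $d_j=j^{-a}$ with $a\ge s$, let $q=1+s/a$, and let $\eta\le1/3$.*

*(i) For all admissible data and all initial vectors, $e_{i+1}\le Ce_i(e_i+\eta^2)^{s/a}$ for $i\ge2$. Moreover, $f(x^k)-f_*\le\eta^2$ whenever $k\ge\log_q\ln\eta^{-1}+C$.*

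*(ii) Let $A=A_0=D$, possibly padded with zero rows, and $b=b_0$. Suppose that $\|Lx_0\|=1$ and that the coordinates $j\ge J$ carry at least half of $\|Lx_0\|^2$. If $f(x^0)\ge1/2$, then $f(x^k)-f_*>\eta^2$ whenever $1\le k\le\log_q\ln\eta^{-1}-C$.*

PROOF. (i) The recursion follows from the two lemmas and $J(\nu)\ge\nu^{-1/a}$. On the feasible set $f$ and $g$ are bounded by $C$. By (3.1), the error therefore falls below any given constant in a bounded number of steps. After that, $e_{i+1}\le Ce_i^q$ as long as $e_i\ge\eta^2$. This gives the count.

(ii) The data are admissible and $f_*=0$. Let $x$ solve (2.1), and suppose that $\theta'=\min(\theta,1)\ge C_1\eta^2$. Put $i=\lceil(2/\theta')^{1/(2a)}\rceil$. For large enough $C_1$ one has $Ri\le J\le n$.

Since $d_i^2\le\theta/2$, the second condition in (2.2) gives $\lambda\ge\kappa_i\theta/2$. Hence $\lambda\ell_j^2\ge4\theta$ for $j\ge Ri$, and the first condition gives $|x_j|\le|(x_0)_j|/2$ for these $j$.

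These coordinates contribute at least $3/8$ less to $\|Lx\|^2$ than to $\|Lx_0\|^2$. The coordinates $j<Ri$ must make up the difference, so their part of $L(x-x_0)$ has norm at least $3/16$. Consequently

$$
f(x)\ge c\,(Ri)^{-2a-2s}\ge c\,\theta'^{\,q}.
$$

By induction, $\theta_k\ge\exp(-Cq^k)$ up to and including the first $k$ at which this bound is below $C_1\eta^2$. The claim follows. □

A large multiple of the first coordinate vector is an initial vector as in (ii). Above the noise level, the worst-case order of convergence that holds uniformly in $n$ is thus exactly $1+s/a$.

## 4 A lower bound for all QEP methods

In this section an exact problem with $m>n$ and $\|Lx_0\|\le1/2$ is fixed, together with $\eta$, $k\ge1$ and a QEP method.

The noise is built while the method runs, as in the resisting oracles of Nemirovsky and Yudin [12]. The problem is kept in a state with two minimizers. Before each answer, the line through them is tilted by about $k^{-1/2}$ into two unused coordinates. The answer then leaves room to change $f_*$ without changing any answer given so far. Successive tilts are orthogonal, so $k$ of them move the line only slightly.

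### 4.1 Description of the test problems

Use the variables $w=(z,\tau)\in\mathbb R^{n+1}$, where $z=Lx$ and feasible points have $\tau=1$. For a symmetric matrix $X$, write $X[w]=w^TXw$. The data enter only through

$$
M[w]=\|AL^{-1}z-\tau b\|^2.
$$

Put $B=\operatorname{diag}(K,1)$ and $N=\operatorname{diag}(I,-1)$. Then $f=M[w]/B[w]$, and the constraint is $N[w]=0$. Condition (2.2) says that the $z$-rows of $(M-\theta B+\lambda N)w$ vanish and that the $z$-block of this matrix is positive semidefinite. An answer amounts to $w$, $\lambda$ and $Mw$.

Let $J'=J(\eta/(4\Gamma^2))$. Then $J'\ge2$ and $J\le J'\le CJ$. Assume

$$
n\ge R\,(R^2J'+2k+2). \tag{4.1}
$$

The indices are divided as follows.

- The *low* indices are those with $j<J'$. The projector onto them is $\Pi$.
- The *core* indices are $j_1=RJ'$, $j_2=R^2J'$, and the $2k+2$ *reserved* indices that follow $j_2$.
- The remaining indices are *passive*. They include $J'$ and $n$.

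Let $\kappa=\kappa_{j_1}$ and $\kappa_-=\kappa_{j_2+2k+2}$, so that $\kappa_-\le\kappa_j\le\kappa$ on the core. By (2.3) and (2.4),

$$
cJ^{-2s}\le\kappa\le1,\quad \kappa_{J'}\ge8\kappa,\quad c\kappa\le\kappa_{j_2}\le\frac\kappa8,\quad \kappa_-\ge ck^{-2s}\kappa,\quad \kappa_n\le\frac{\kappa_-}8. \tag{4.2}
$$

Let $H$ be the low block of $L^{-1}A_0^TA_0L^{-1}$. For low $j$, the monotonicity of $j^sd_j$ gives $d_j^2\ge c\eta^2(J'/j)^{2s}\ge c\eta^2\kappa_j/\kappa$. Hence, on the low block,

$$
H\succeq c\,\eta^2K^2/\kappa\succeq c\,\eta^2K. \tag{4.3}
$$

Let $u$ and $u'$ have the entries $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$ in positions $j_1,j_2$, and zeros elsewhere. Put $z_0=\Pi Lx_0$ and $r=(1-\|z_0\|^2)^{1/2}\ge\sqrt3/2$. With a sufficiently small $c_1=c_1(s,\Gamma)$, set

$$
\omega=10^{-4},\quad \alpha=0.999\,r,\quad \bar\varphi=c_1\eta^2,\quad \rho=10\kappa\bar\varphi/\omega,\quad \lambda_*=\bar\varphi\kappa_-/8.
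$$

Let $X_1$ be the space of all coordinates except the reserved ones. On $X_1$ define

$$
P_1[w]=\|A_0\Pi(L^{-1}z-\tau x_0)\|^2+\rho(u^Tz-\alpha\tau)^2+\sum_{j\text{ passive}}(\bar\varphi\kappa_j+\lambda_*)z_j^2 \tag{4.4}
$$

and $M_1=\varphi_1B-\lambda_*N+P_1$. The number $\varphi_1\in[3\bar\varphi/4,\bar\varphi]$ is chosen later. Finally let

$$
V_1=\begin{pmatrix}z_0+\alpha u&u'\\1&0\end{pmatrix},\qquad \pi w=\begin{pmatrix}\tau\\u'^Tz\end{pmatrix}.
$$

Then $P_1V_1=0$, $\pi V_1=I$ and $\|V_1\|\le\sqrt2$. By (4.3), $P_1[w]\ge\lambda_*\|w\|^2$ for $w\in X_1$ with $\pi w=0$.

Vectors and matrices on smaller coordinate spaces are padded with zeros when necessary. A form $M=\varphi B-\lambda_*N+P$ on a coordinate space containing $X_1$ is called *tame* if the following hold.

- **(T1)** $\bar\varphi/2\le\varphi\le\varphi_1$, $P\succeq0$ and $\|P-P_1\|\le\lambda_*$.
- **(T2)** The low and passive rows of $M$ are those of $M_1$.
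- **(T3)** $PV=0$ for some $V$ with $\pi V=I$ and $\|V-V_1\|\le\omega$.

By (T2), the $z$-block of a tame form splits into low, passive and core blocks. The only nonzero entry in a passive row is the diagonal entry $(\varphi_1+\bar\varphi)\kappa_j$.

LEMMA 4.1. *Every tame form on $\mathbb R^{n+1}$ comes from admissible data. For these data $f_*=\varphi$, and $f-f_*=P[w]/B[w]$ at feasible points.*

PROOF. Let $M_0$ be the first term of (4.4). On the nonpassive coordinates $B\succeq\kappa_-I$, so there

$$
\big|(P-P_1-\lambda_*N)[w]\big|\le2\lambda_*\|w\|^2\le\tfrac14\bar\varphi B[w].
$$

The second term of (4.4) is at most $C\bar\varphi B[w]$, by (4.2). Together with the form of the passive rows, this gives

$$
0\preceq M-M_0\preceq C\bar\varphi B\preceq\tfrac14\eta^2B.
$$

In the variables $(x,\tau)$ the form $B$ is the identity. Denote the matrices of $M_0$ and $M$ in these variables by $Y_0$ and $Y$. Operator monotonicity of the square root gives $\|Y^{1/2}-Y_0^{1/2}\|\le\eta/2$.

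Since $m>n$, there is a polar decomposition $(A_0\Pi,\,-A_0\Pi x_0)=UY_0^{1/2}$ with $U^TU=I$. This matrix differs from $(A_0,\,-b_0)$ by at most $\Gamma d_{J'}\sqrt{1+\|x_0\|^2}\le\eta/2$. Thus $(A,\,-b)=UY^{1/2}$ realizes $M$ with noise at most $\eta$.

For $\tau=1$,

$$
M[w]-\varphi B[w]=\lambda_*(1-\|z\|^2)+P[w],
$$

which is nonnegative on the unit ball. Write the columns of $V$ as $(z_c,1)$ and $(v,0)$. Then $v\ne0$ and $\|z_c\|\le(1-r^2+\alpha^2)^{1/2}+\omega<1$. The line $z_c+\mathbb Rv$, on which $P$ vanishes, therefore meets the unit sphere. Hence $f_*=\varphi$ and the constraint is active. □

### 4.2 Size of the multiplier

The next lemma shows that any shift other than $\varphi$ leaves a margin of definiteness on the core.

LEMMA 4.2. *Let $M$ be tame and $\theta\ne\varphi$. Let $\lambda=\lambda_*+\mu$ be the multiplier of (2.1), posed on the space where $M$ is defined. Then, for every core index $j$,*

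$$
\mu-(\theta-\varphi)\kappa_j\ge\min\{\kappa|\theta-\varphi|,\ \lambda_*\}.
$$

PROOF. By (2.2), $\lambda\ge\kappa_i(\theta-2\bar\varphi)$ for every passive $i$.

*Case 1: $\theta>3\bar\varphi$.* Taking $i=J'$ gives $\lambda\ge2\kappa\theta$. The quantity to be estimated is at least $\kappa\theta-\lambda_*\ge\lambda_*$.

*Case 2: $\theta<0$.* Taking $i=n$ shows that it is at least

$$
\kappa_-(|\theta|+\bar\varphi/2)-\kappa_-(|\theta|+2\bar\varphi)/8-\lambda_*\ge\lambda_*.
$$

*Case 3: $0\le\theta\le3\bar\varphi$.* Put $e=\theta-\varphi$ and $\mu_0=2\kappa|e|\le6\kappa\bar\varphi$. It suffices to prove $\mu\ge\mu_0$, so suppose $\mu<\mu_0$.

Let $z$ be a minimizer, and let $Q\succeq0$ be the $z$-block of $M-\theta B+\lambda N=P-eB+\mu N$. The vector $z'=(Q+(\mu_0-\mu)I)^{-1}Qz$ has norm at most one. With $w'=(z',1)$ it satisfies

$$
(Pw')_z=(eK-\mu_0I)z'. \tag{4.5}
$$

It will be shown that (4.5) forces $\|z'\|>1$.

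Put $\zeta=\Pi z'-z_0$. By (T2), the low rows of (4.5) read $H\zeta=((\theta-\varphi_1)K-\mu_0I)\Pi z'$. Since $\kappa\|\zeta\|\le\|K\zeta\|$, this gives $H[\zeta]\le9\bar\varphi\|K\zeta\|$. By (4.3), $\|\zeta\|\le C\bar\varphi/\eta^2\le\omega$. As $\|z_0\|\le1/2$, it follows that

$$
\|\Pi z'\|^2\ge1-r^2-\omega.
$$

Multiplying (4.5) by $u^T$ and using (T1) gives

$$
\rho\,|u^Tz'-\alpha|\le9\kappa\bar\varphi+\sqrt2\,\lambda_*\le\rho\,\omega.
$$

Let $(v,0)$ be the second column of $V$. The low and passive blocks of $P$ are positive definite, so $v$ is supported on the core. Let $T$ be the core block of $I-eK/\mu_0$. Multiplying (4.5) by $v^T$ shows that $z'$ is orthogonal to $Tv$. Now

$$
\|T\|\le\tfrac32,\qquad \|v-u'\|\le\omega,\qquad |u^TTu'|=\frac{\kappa-\kappa_{j_2}}{4\kappa}\ge\tfrac18.
$$

So the cosine of the angle between $u$ and $Tv$ has modulus at least $1/13$. The core part of $z'$ therefore has squared norm at least

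$$
\tfrac{169}{168}(u^Tz')^2\ge\tfrac{169}{168}(\alpha-\omega)^2\ge1.003\,r^2.
$$

Altogether $\|z'\|^2\ge1+0.003\,r^2-\omega>1$, a contradiction. □

### 4.3 Construction of the noise

Set $\chi=\omega^2/(2\Gamma^2)$, $t=\sqrt{\chi/k}$ and $\beta=\chi t^2$, and define

$$
p_i=\beta\lambda_*\Big(\frac{\beta\kappa}{20}\Big)^{i-1},\qquad h_i=\frac{20p_i}{\kappa},\qquad \gamma_i=\frac{p_i}{\beta}. \tag{4.6}
$$

Then $h_{i+1}=\beta p_i$, $\gamma_1=\lambda_*$, $\gamma_{i+1}\le p_i/4$ and $\sum_ih_i\le\bar\varphi/4$.

Let $X_i$ consist of $X_1$ and the first $2(i-1)$ reserved coordinates. At the start of round $i$, the method has received the points $w_1,\dots,w_{i-1}\in X_i$ and has named $\theta_i$. There are a tame form $M_i=\varphi_iB-\lambda_*N+P_i$ on $X_i$, a matrix $V_i$ with two columns and a matrix $S_i$ with two rows, with the following properties.

- **(a)** $P_iV_i=0$, $\pi V_i=I$ and $\|V_i-V_1\|^2\le2(i-1)t^2$.
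- **(b)** $P_i[w]\ge\gamma_i\|w\|^2$ for $w\in X_i$ with $\pi w=0$.
- **(c)** $S_iV_i=I$, $\|S_i\|\le4/t$, and $S_iw_j=0$ for $j<i$. The matrix $S_i$ involves only $\tau$ and core coordinates.
- **(d)** $|\theta_i-\varphi_i|\ge h_i/2$.

For $i=1$, take $S_1=\pi$ and choose $\varphi_1\in\{\bar\varphi,\bar\varphi-h_1\}$ so that (d) holds. Each round $i\le k$ has three steps. The tameness of the forms that occur is checked after their description.

**Step 1: tilt.** Write the vectors of $X_{i+1}$ as $(w,y)$, with $w\in X_i$ and $y\in\mathbb R^2$. Define

$$
\hat P[(w,y)]=P_i[w]+p_i\|y-tS_iw\|^2,\qquad \hat V=\begin{pmatrix}V_i\\tI\end{pmatrix},\qquad \hat M=\varphi_iB-\lambda_*N+\hat P.
$$

Then $\hat P\hat V=0$. Since $\|y-tS_iw\|^2\ge\frac12\|y\|^2-16\|w\|^2$ and $\gamma_i\ge32p_i$,

$$
\hat P[(w,y)]\ge\tfrac12\gamma_i\|w\|^2+\tfrac12p_i\|y\|^2\qquad\text{if }\pi w=0. \tag{4.7}
$$

**Step 2: answer.** Solve (2.1) for $\hat M$ on $X_{i+1}$ with shift $\theta_i$. Give the method a minimizer $w_i$, its multiplier $\lambda_*+\mu_i$, and $\hat Mw_i$. By Lemma 4.2 and (d),

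$$
\mu_i-(\theta_i-\varphi_i)\kappa_j\ge10p_i\qquad\text{for all core }j. \tag{4.8}
$$

Let $\Omega$ be the $2\times2$ diagonal matrix of these numbers for the two new indices. The $y$-rows of (2.2) say that $p_i(y-tS_iw)+\Omega y=0$ at $w_i$. Hence the linear map

$$
\hat S(w,y)=t^{-1}\big(y+p_i\Omega^{-1}(y-tS_iw)\big)
$$

annihilates $w_i$. It also annihilates the earlier points, which have $y=0$ and $S_iw=0$. Moreover $\hat S\hat V=I$ and $\|\hat S\|\le2/t$.

**Step 3: lower the optimal value.** If $i<k$, the method now names $\theta_{i+1}$. Choose $h\in\{0,h_{i+1}\}$ so that $\varphi_{i+1}=\varphi_i-h$ satisfies (d). If $i=k$, take $h=h_{k+1}$. Define a $2\times2$ form $G$ and the new $P$ by

$$
G[\xi]=\min\{(\hat P+hB)[\hat w]:\hat w\in X_{i+1},\ \hat S\hat w=\xi\},\qquad P_{i+1}=\hat P+hB-\hat S^TG\hat S.
$$

This is a Wedderburn rank reduction [3]. The form $P_{i+1}$ is positive semidefinite and vanishes on the two-dimensional space of minimizers. Furthermore,

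$$
M_{i+1}=\hat M-\hat S^TG\hat S. \tag{4.9}
$$

Since $\|B\|\le\Gamma^2$ and $\|\hat V\|\le2$, testing with $\hat V\xi$ gives

$$
G[\xi]\le hB[\hat V\xi]\le4\Gamma^2h\|\xi\|^2. \tag{4.10}
$$

Therefore $\|\hat S^TG\hat S\|\le16\Gamma^2\chi p_i\le p_i/64$, and (4.7) implies

$$
P_{i+1}[(w,y)]\ge\tfrac14\gamma_i\|w\|^2+\tfrac14p_i\|y\|^2\qquad\text{if }\pi w=0. \tag{4.11}
$$

This proves (b). It also shows that $\pi$ is injective on the kernel of $P_{i+1}$. So the kernel has a basis $V_{i+1}$ with $\pi V_{i+1}=I$.

Let $\Delta=V_{i+1}-\hat V$, with blocks $\Delta_w$ and $\Delta_y$. Then $\pi\Delta=0$ and

$$
P_{i+1}[\Delta\xi]=P_{i+1}[\hat V\xi]\le4\Gamma^2\beta p_i\|\xi\|^2.
$$

By (4.11), $\|\Delta_w\|\le t^2/8$ and $\|\Delta_y\|\le t/8$. The old coordinates thus move only to second order in $t$, and

$$
\|V_{i+1}-V_1\|^2\le\big(\|V_i-V_1\|+t^2/8\big)^2+(9t/8)^2\le\|V_i-V_1\|^2+2t^2.
$$

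This proves (a). Finally $\|\hat S\Delta\|\le1/2$, so $S_{i+1}=(I+\hat S\Delta)^{-1}\hat S$ satisfies (c).

**The final forms.** After round $k$, two reserved coordinates $y$ remain. For $w\in X_{k+1}$, and with $\hat P$ and $\hat S$ from round $k$, define three forms $\varphi B-\lambda_*N+P$ on $\mathbb R^{n+1}$:

$$
\begin{aligned}
M^{\pm}:&\quad\varphi=\varphi_k,&&P^{\pm}[(w,y)]=\hat P[w]+p_k\|y\mp t\hat Sw\|^2,\\
M^{\circ}:&\quad\varphi=\varphi_k-h_{k+1},&&P^{\circ}[(w,y)]=P_{k+1}[w]+p_k\|y\|^2.
\end{aligned}
$$

**Tameness.** Each of the above forms is tame at the moment it is created. Round $i$ changes $P$ by at most $18p_i$ in norm, and the final extension changes it by at most $17p_k$. The total is below $60p_1\le\lambda_*$. Together with $\sum_i h_i\le\bar\varphi/4$, this gives (T1).

All changes of $M$ are confined to $\tau$ and the core, which gives (T2). For (T3), the matrices $V_i$ and $\hat V$ lie within $\sqrt{2kt^2}\le\omega$ of $V_1$. The same is true of $\hat V$ extended by $\pm tI$ and of $V_{k+1}$ extended by zero, which serve for the final forms.

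LEMMA 4.3. *All $k$ answers are correct for each of $M^+$, $M^-$ and $M^\circ$.*

PROOF. Fix $i$, and let $M=\varphi B-\lambda_*N+P$ be one of the final forms. The point $w_i$ vanishes on all coordinates added after round $i$, and it is annihilated by every matrix $S$ or $\hat S$ formed after it. So neither a later extension nor a change (4.9) alters the product of the current form with $w_i$. Hence $Mw_i$ is the vector that was reported, and the equation in (2.2) still holds.

It remains to check that the $z$-block of $M-\theta_iB+(\lambda_*+\mu_i)N$ is positive semidefinite. Its low and passive blocks have not changed. Its core block is that of $P\succeq0$ plus a diagonal matrix. By (4.8), the entries of the latter satisfy

$$
\mu_i-(\theta_i-\varphi)\kappa_j\ge10p_i-\kappa(\varphi_i-\varphi)\ge10p_i-2h_{i+1}>0.\qquad\square
$$

REMARK 4.1. The core block is positive definite, so the whole solution set of each subproblem is preserved. Tie-breaking therefore plays no role. For $\theta_i\ge0$, the proof of Lemma 4.2 shows that the multiplier is positive. The answer then also solves the subproblem with $\|Lx\|\le1$, which is the form used in [2].

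### 4.4 Optimality of the method

THEOREM 4.4. *Consider any exact problem of Section 2.2 with $\|Lx_0\|\le1/2$. Let $0<\eta\le1$, $k\ge1$ and $m>n\ge C(J+k)$. For every QEP method that uses $k$ QEPs, there are admissible data with $f_*\ge c\eta^2$ on which its output satisfies*

$$
f(\tilde x)-f_*\ge\Big(\frac{c}{kJ^{2s}}\Big)^kf_*.
$$

PROOF. For a suitable $C$, condition (4.1) holds. By Lemmas 4.1 and 4.3, the three final forms come from admissible data on which the method returns the same $\tilde x$. Write $\tilde w=(L\tilde x,1)=(w,y)$ and $h=h_{k+1}$. The parallelogram law, (4.10) and $B[w]\ge1$ give

$$
\max_\pm P^\pm[\tilde w]\ge p_kt^2\|\hat Sw\|^2=\frac h\chi\|\hat Sw\|^2,\qquad P^\circ[\tilde w]\ge h\big(1-4\Gamma^2\|\hat Sw\|^2\big).
$$

If $\|\hat Sw\|^2\ge\chi$, the first quantity is at least $h$. Otherwise the second is at least $h/2$.

Since $B[\tilde w]\le1+\Gamma^2$ and $\bar\varphi/2\le f_*\le\bar\varphi$, one of the three problems has

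$$
\frac{f(\tilde x)-f_*}{f_*}\ge\frac{c\,h}{\bar\varphi}=c\,\frac{\kappa_-}{8}\Big(\frac{\chi^2}{k}\Big)^{k+1}\Big(\frac{\kappa}{20}\Big)^{k-1}.
$$

By (4.2), this is at least $k^{-2s-1}(c/(kJ^{2s}))^k$. The factor $k^{-2s-1}$ is absorbed by decreasing $c$. □

COROLLARY 4.5. *Consider an exact problem with $\|Lx_0\|\le1/2$ and $m>n\ge C(J+\ln\varepsilon^{-1})$. The least number of QEPs with which a QEP method guarantees $f(\tilde x)\le(1+\varepsilon)f_*$ for all admissible data is given by (1.3), uniformly in $J$, $m$ and $n$. RTLSQEP with the RLS start needs the same number, up to the error terms in (1.3).*

PROOF. Put $\Lambda=\ln\varepsilon^{-1}$ and $\Sigma=2s\ln J+\ln\Lambda$, so that $\Sigma\to\infty$. Fix $0<\sigma<1$. The bounds of Theorems 3.3 and 4.4 on the relative error both have the form $\exp(-k(\ln k+2s\ln J+O(1)))$.

For $k=\lceil(1+\sigma)\Lambda/\Sigma\rceil$, the inner bracket is at least $\Sigma-\ln\Sigma-O(1)$. So RTLSQEP reaches accuracy $\varepsilon$ once $\varepsilon$ is small. For $1\le k\le(1-\sigma)\Lambda/\Sigma$, the bracket is at most $\Sigma+O(1)$, and no QEP method reaches it. □

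## 5 Conclusions

For the discrete ill-posed problems considered here, the worst-case speed of RTLSQEP is governed by the order $s$ of the regularization matrix and by the numerical rank $J$ at the noise level. The upper bound does not deteriorate when the mesh is refined. With the RLS start, and under the hypotheses of Theorem 4.4, the update $\theta_{i+1}=f(x^i)$ is optimal among deterministic QEP methods, including the leading constant of the iteration count. For singular values $j^{-a}$, a poor initial vector can require $\log_{1+s/a}\ln\eta^{-1}+O(1)$ QEPs to reach the noise level, where the RLS start requires $O(1)$.

The results concern the objective value, worst-case noise and square $L$. The lower bound does not apply to randomized methods. Nor does it apply to methods that also access the data in other ways, such as products with arbitrary vectors or subproblems with a different radius. Any reduction of the leading term in (1.3) must use such means.
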